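# A short proof of the error bounds for manifold fitting from a time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Puchkin, Timofeev and Spokoiny studied the least squares manifold fitted to a noisy Markov chain. They bounded its excess risk for ergodic chains and its reconstruction error for chains that need not mix. We derive both bounds from one chaining lemma and one inequality for the distance to a manifold. The ergodic case reduces to a martingale estimate. In the non-mixing case, clipping the loss removes the need to localise the estimator first. The argument also saves logarithmic factors and requires no smallness condition on the noise.

## 1 Introduction

We study how well a manifold can be fitted to a single noisy trajectory that moves along it. This question underlies forecasting methods that denoise a high-dimensional time series before predicting from it. The natural estimator minimises the mean squared distance to the data over manifolds of bounded volume and reach.

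For independent data, Narayanan and Mitter [10] and Fefferman, Mitter and Narayanan [3] proved risk bounds that do not involve the ambient dimension. Genovese et al. [4] bounded the Hausdorff entropy of the class of manifolds. Using this entropy bound, Puchkin, Timofeev and Spokoiny [13] obtained faster rates and allowed dependent data. Their first theorem treats ergodic chains. Their second replaces ergodicity by a small ball condition modelled on that of Simchowitz et al. [14]. We know of no other proof of either theorem, and we prove both.

In [13], the first theorem is proved by passing to the stationary chain, splitting it into nearly independent subsamples, symmetrising, and chaining. We chain the original process directly, since a martingale argument shows that its increments are sub-Gaussian.

The second proof in [13] is longer. It first shows that the estimator passes close to every point of the true manifold, which requires small noise. It then partitions a tube around that manifold, linearises on each piece, and runs another chaining argument. We instead clip the loss at the noise level. The clipped loss has small increments over the whole class of manifolds. Hence no preliminary consistency result or tube is needed, and the chaining lemma of the first proof applies again.

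Three ideas are kept from [13]: chaining in the Hausdorff distance, counting visits to small balls, and controlling tangent angles by distances. Subtracting a quadratic term from the loss is the offset method of Liang, Rakhlin and Sridharan [6], used for dependent data by Ziemann and Tu [17]. Bounding a loss below by a truncated one is in the spirit of Mendelson [9]. Lemma 2(ii) is a known Hoeffding inequality, and taking blocks as long as the mixing time follows Paulin [12]. Lemma 4 and inequality (11) are manifold versions of sampling inequalities [7, 16]. The entropy bound is quoted without proof in [13]. For completeness we prove it too, by coding successive approximations in the tradition of Kolmogorov and Tikhomirov [5].

Section 2 sets up the model, Section 3 states the theorems, and Section 4 proves them. The lemmata are proved in the appendices.

### Notations

We write $d(x,S)$ for the distance from a point to a set, $d_H$ for the Hausdorff distance, and $\mathcal B(x,r)$ for a Euclidean ball. Matrices are in bold, with operator norm $\|\cdot\|$ and Frobenius norm $\|\cdot\|_F$. The projectors onto the tangent and normal spaces of $\mathcal M$ at $q$ are $\boldsymbol\Pi^{\mathcal M}_q$ and $\boldsymbol N^{\mathcal M}_q$. The sub-Gaussian norm is $\|\zeta\|_{\psi_2}=\inf\{a>0:\mathbb E e^{\zeta^2/a^2}\le2\}$.

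The relation $f\lesssim g$ means $f\le Cg$. Constants may depend on the parameters $d,R,V,\varkappa,A,k,h_0,p_0,p_1$ below, but never on $T$, $D$, $\rho$ or the noise levels. Throughout, $T\ge2$.

## 2 Statistical model

The data are
$$Y_t=X_t+\varepsilon_t\in\mathbb R^D,\qquad 1\le t\le T,$$
where $(X_t)$ is a Markov chain on an unknown manifold $\mathcal M^*$. Fix $d<D$. Let $\mathscr M$ be the class of compact, connected, $d$-dimensional $C^2$ submanifolds without boundary that lie in $\mathcal B(0,R)$, have volume at most $V$, and have reach at least $\varkappa$. The reach condition means that points at distance less than $\varkappa$ from the manifold have a unique nearest point on it. We assume
$$\mathcal M^*\in\mathscr M.\tag{A1}$$

In the ergodic case the chain is homogeneous with stationary law $\pi$. There are $A>0$ and $\rho\in(0,1]$ such that, for any initial law, the law $\mathbb P_t$ of $X_t$ satisfies
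$$\|\mathbb P_t-\pi\|_{TV}\le A^2(1-\rho)^t,\qquad 1\le t\le T.\tag{A2}$$
The initial law is left unspecified in [13], and a single one cannot suffice. The frozen chain $X_t=X_1\sim\pi$ would then qualify, although it reveals only one point of $\mathcal M^*$. The proof in [13] uses (A2) as a mixing condition. Appendix B.3 covers the weaker reading in which the mixing bound holds only on average over the starting point.

In the non-mixing case, let $\mathcal F_t=\sigma(X_1,\dots,X_t)$, with $\mathcal F_0$ trivial. There are $k\in\mathbb N$ and $h_0,p_0,p_1>0$ such that, for $0\le t\le T-k$, $x\in\mathcal M^*$ and $0<h<h_0$,
$$p_0h^d\le\frac1k\sum_{j=1}^k\mathbb P\big(X_{t+j}\in\mathcal B(x,h)\mid\mathcal F_t\big)\le p_1h^d.\tag{A3}$$

Let $\mathbb E_t$ denote expectation given $X_1,\dots,X_t,\varepsilon_1,\dots,\varepsilon_{t-1}$. The corresponding conditional law of $\varepsilon_t$ depends only on $t$ and $X_t$, and
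$$\mathbb E_t\,e^{u^\top\varepsilon_t}\le e^{\sigma_t^2\|u\|^2/2},\qquad u\in\mathbb R^D.\tag{A4}$$
This covers independent centred sub-Gaussian errors, whether they are independent of the chain or drive its later steps. Put
$$\sigma_{\max}=\max_t\sigma_t,\qquad\bar\sigma^2=\frac1T\sum_{t=1}^T\sigma_t^2,$$
and let $s_t,s_{\max},\bar s$ be $\sigma_t,\sigma_{\max},\bar\sigma$ multiplied by $\sqrt D$. By (A4), $\varepsilon_t$ has conditional mean zero and conditional covariance at most $\sigma_t^2\boldsymbol I$. Also $\mathbb E_te^{\varepsilon_{t,i}^2/(4\sigma_t^2)}\le\sqrt2$ for each coordinate $i$. Averaging over coordinates and using convexity gives, with $0/0=0$,
$$\mathbb E_t\|\varepsilon_t\|^2\le s_t^2,\qquad\mathbb E_t\,e^{\|\varepsilon_t\|^2/(4s_t^2)}\le\sqrt2.\tag{1}$$

The estimator is any measurable empirical risk minimiser
$$\widehat{\mathcal M}\in\operatorname*{argmin}_{\mathcal M\in\mathscr M}\ \frac1T\sum_{t=1}^Td^2(Y_t,\mathcal M).$$

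## 3 Theoretical results

Define the risk, the reconstruction error, and the rate by
$$\mathcal R(\mathcal M)=\frac1T\sum_{t=1}^T\mathbb E\,d^2(Y_t,\mathcal M),\qquad\Delta(\mathcal M)=\frac1T\sum_{t=1}^Td^2(X_t,\mathcal M),$$
$$\varphi(n)=\begin{cases}n^{-1/2},&d<4,\\ n^{-1/2}\log(e+n),&d=4,\\ n^{-2/d},&d>4.\end{cases}$$
Thus $\mathcal R(\widehat{\mathcal M})$ is the mean loss of the estimator on an independent copy of the trajectory.

**Theorem 1.** *Under (A1), (A2) and (A4),*
$$\mathbb E\,\mathcal R(\widehat{\mathcal M})-\inf_{\mathcal M\in\mathscr M}\mathcal R(\mathcal M)\lesssim(1+s_{\max})\sqrt D\,\varphi(\rho T).$$

Let $n_0=T\log\frac1{1-\rho}\big/\log T$. The rates in [13, Theorem 1] are $\sqrt{D/n_0}$, $\sqrt{D/n_0}\,\log T$ and $n_0^{-2/d}$ in the three regimes. To compare, apply (A2) with $t=1$ to a chain started at a non-atom of $\pi$. This gives $A^2(1-\rho)\ge1$, so $\log\frac1{1-\rho}\le\frac{\rho}{1-\rho}\le A^2\rho$. Hence $\rho T\gtrsim n_0\log T$, and Theorem 1 yields those rates with a logarithmic gain.

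**Theorem 2.** *Suppose that (A1), (A3) and (A4) hold, and that, given $X_t$, the components of $\varepsilon_t$ tangent and normal to $\mathcal M^*$ at $X_t$ are independent. Then, with probability at least $1-5/T$,*
$$\Delta(\widehat{\mathcal M})\lesssim D\bar\sigma\varphi(T)+D^{3/2}\sigma_{\max}\bar\sigma^2+D\sigma_{\max}^4+\Big(\frac{\log T}T\Big)^{4/d}.$$

The bound in [13, Theorem 2] is $\psi_T+Dh\bar\sigma^2+h^4/\varkappa^2$, where $\psi_T$ is of order $\bar\sigma\varphi(T)$ and $h=\sigma_{\max}\sqrt{\log T}\vee(\log T/T)^{1/d}$. It is stated with probability $1-8/T$ and for small noise only. Theorem 2 implies it term by term.

In both comparisons the constant depends on the fixed model parameters, including $D$ and, for Theorem 1, $\sigma_{\max}$. The same is true in [13], although its constants are called absolute. Both proofs there absorb a factor $(c_2/\varkappa)^{D/2}$ from the entropy bound of [4], and the first also absorbs the noise level. The dependence on $D$ displayed above is complete and polynomial.

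## 4 Proofs

We rescale so that $\varkappa=1$, which changes only the constants. We use repeatedly that $d_H\le2R$ on $\mathscr M$ and that
$$|d(y,\mathcal M)-d(y,\mathcal M')|\le d_H(\mathcal M,\mathcal M').\tag{2}$$

### 4.1 Proof of Theorem 1

Both theorems rest on the following form of Dudley's bound.

**Lemma 1.** *Let $n\ge1$ and $b,\eta>0$, and let $L$ be a random variable. Suppose that a process $Z$ on $\mathscr M$ satisfies $Z(\mathcal M^*)=0$ and, with $u=d_H(\mathcal M,\mathcal M')$,*
$$|Z(\mathcal M)-Z(\mathcal M')|\le Lu,\qquad\|Z(\mathcal M)-Z(\mathcal M')\|_{\psi_2}\le\frac{b\,(u\wedge\eta)}{\sqrt n}.$$
*Then, for each $x>0$, with probability at least $1-2e^{-x}$,*
$$\sup|Z|\lesssim(L+b\sqrt D)\,\varphi(n)+b\eta\sqrt{x/n}.$$
*For $\eta=2R$, it follows that $\mathbb E\sup|Z|\lesssim(\mathbb EL+b\sqrt D)\varphi(n)$.*

The increments are controlled by two standard martingale estimates.

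**Lemma 2.** *(i) Let $\zeta_t$ be a function of $(X_t,\varepsilon_t)$ with $|\zeta_t|\le\|\varepsilon_t\|+a_t$, where $a_t\ge s_t$ is deterministic. Under (A4),*
$$\Big\|\sum_t(\zeta_t-\mathbb E_t\zeta_t)\Big\|_{\psi_2}\lesssim\Big(\sum_ta_t^2\Big)^{1/2}.$$
*(ii) Let $|g_t|\le1$ and $\rho T\ge1$. Under (A2),*
$$\Big\|\sum_t\big(g_t(X_t)-\mathbb Eg_t(X_t)\big)\Big\|_{\psi_2}\lesssim\sqrt{T/\rho}.$$

Appendix B contains the proofs. Put $\ell_t(\mathcal M)=d^2(Y_t,\mathcal M)-d^2(Y_t,\mathcal M^*)$ and
$$Z=\frac1T\sum_t(\ell_t-\mathbb E_t\ell_t)+\frac1T\sum_t(\mathbb E_t\ell_t-\mathbb E\ell_t).\tag{3}$$
Since $\widehat{\mathcal M}$ minimises $\mathcal R+Z$, its excess risk is at most $2\sup|Z|$. By (2),
$$|\ell_t(\mathcal M)-\ell_t(\mathcal M')|\le2(2R+\|\varepsilon_t\|)\,d_H(\mathcal M,\mathcal M').$$
Let $b=C(1+s_{\max})$. Then $Z$ has a Lipschitz constant $L$ with $\mathbb EL\le b$. Moreover, $\mathbb E_t\ell_t(\mathcal M)$ is a function of $X_t$ that is $b$-Lipschitz in $\mathcal M$.

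If $\rho T<1$, then $\varphi(\rho T)\ge1$ and the bound $\sup|Z|\le2RL$ suffices. Otherwise, apply the two parts of Lemma 2 to the two sums in (3) to get
$$\|Z(\mathcal M)-Z(\mathcal M')\|_{\psi_2}\lesssim\frac{b\,d_H(\mathcal M,\mathcal M')}{\sqrt{\rho T}}.$$
Lemma 1 with $n=\rho T$ and $\eta=2R$ finishes the proof. ∎

### 4.2 Proof of Theorem 2

We may assume $\sigma_{\max}>0$, since otherwise $\Delta(\widehat{\mathcal M})=0$. Put $\tau_t=\|\varepsilon_t\|+3s_t$ and define the clipped loss
$$\xi_t(\mathcal M)=\min\Big\{d^2(Y_t,\mathcal M)-\tfrac14d^2(X_t,\mathcal M),\ \tau_t^2\Big\}-d^2(Y_t,\mathcal M^*).$$
Because $\widehat{\mathcal M}$ fits the data at least as well as $\mathcal M^*$,
$$\frac14\Delta(\widehat{\mathcal M})\le-\frac1T\sum_t\xi_t(\widehat{\mathcal M}).\tag{4}$$

Let $q_t$ be any point of $\mathcal M$ nearest to $X_t$. Measure the angle between the tangent spaces by
$$\theta_t(\mathcal M)=\big\|\boldsymbol N^{\mathcal M}_{q_t}\boldsymbol\Pi^{\mathcal M^*}_{X_t}\big\|.$$
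The next two lemmata are proved in Appendix C. Neither requires $\mathcal M$ to be close to $\mathcal M^*$.

**Lemma 3.** *We have $\xi_t(\mathcal M^*)=0$ and, for all $\mathcal M,\mathcal M'\in\mathscr M$,*
$$|\xi_t(\mathcal M)-\xi_t(\mathcal M')|\lesssim\tau_t\big(d_H(\mathcal M,\mathcal M')\wedge\tau_t\big),\tag{5}$$
$$-\mathbb E_t\xi_t(\mathcal M)\lesssim\sigma_t^2\theta_t^2(\mathcal M)+s_t^3.\tag{6}$$

**Lemma 4.** *Let $r_0=(1\wedge h_0)/4$. There is a constant $C_0$ such that, if $C_0(\log T/T)^{1/d}\le r\le r_0$, then with probability at least $1-1/T$,*
$$\frac1T\sum_t\theta_t^2(\mathcal M)\lesssim\frac{\Delta(\mathcal M)}{r^2}+r^2\qquad\text{for all }\mathcal M\in\mathscr M.$$

Let $\eta=Cs_{\max}\sqrt{\log T}$, with $C$ so large that (1) gives $\mathbb E_t\mathbf 1(\tau_t>\eta)\le T^{-2}$. Put
$$\tilde\xi_t=\xi_t\mathbf 1(\tau_t\le\eta),\qquad Z=\frac1T\sum_t(\tilde\xi_t-\mathbb E_t\tilde\xi_t).$$
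With probability at least $1-1/T$, we have $\tilde\xi_t=\xi_t$ for all $t$. Since $|\xi_t|\lesssim\tau_t^2$, the Cauchy–Schwarz inequality gives $|\mathbb E_t\tilde\xi_t-\mathbb E_t\xi_t|\lesssim s_t^2/T$.

By (5) and Lemma 2(i), the process $Z$ satisfies Lemma 1 with
$$n=T,\qquad b=C\bar s,\qquad L=\frac CT\sum_t\tau_t.$$
Lemma 2(i) applied to $\tau_t$ also gives $L\lesssim\bar s\,(1+\sqrt{\log T/T})\lesssim\bar s$ with probability at least $1-1/T$. Take $x=\log T$ in Lemma 1 and combine it with (4) and (6). With probability at least $1-4/T$,
$$\Delta(\widehat{\mathcal M})\lesssim D\bar\sigma\varphi(T)+\frac{D\bar\sigma\sigma_{\max}\log T}{\sqrt T}+D^{3/2}\sigma_{\max}\bar\sigma^2+\frac{\sigma_{\max}^2}T\sum_t\theta_t^2(\widehat{\mathcal M}).\tag{7}$$
The truncation bias $\bar s^2/T$ has been absorbed in the second term. That term is $\lesssim D\bar\sigma\varphi(T)+D\sigma_{\max}^4$, because
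$$\sigma_{\max}\log T\le1+\sigma_{\max}^3\log^3T\lesssim1+\sigma_{\max}^3\sqrt T.$$

Finally, take $r=C_1\big(\sigma_{\max}\vee(\log T/T)^{1/d}\big)$ with a large constant $C_1\ge C_0$. If $r>r_0$, then $\Delta(\widehat{\mathcal M})\le4R^2\lesssim r^4$, which already proves the claim. Otherwise, Lemma 4 shows that the last term of (7), including its constant, is at most $\frac12\Delta(\widehat{\mathcal M})+Cr^4$ outside an event of probability $1/T$. Subtracting $\frac12\Delta(\widehat{\mathcal M})$ from both sides proves the theorem. ∎

## A Technical tools

We quote three classical facts about $\mathcal M\in\mathscr M$, still with $\varkappa=1$. By [1, Theorem 4.18],
$$\|\boldsymbol N_q^{\mathcal M}(z-q)\|\le\tfrac12\|z-q\|^2\qquad\text{for }q,z\in\mathcal M.\tag{8}$$
By [1, Theorem 4.8], if $0<d(x,\mathcal M)<1$ and $q$ is the point of $\mathcal M$ nearest to $x$, then $d(\cdot,\mathcal M)$ is differentiable at $x$ with gradient $(x-q)/\|x-q\|$. The lower bound on the volume of small balls [11, Lemma 5.3] implies (see also [2, Lemma B.1]) that
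$$\mathcal M\text{ contains an }r\text{-net of at most }Cr^{-d}\text{ points, for }0<r\le1/4.\tag{9}$$

**Lemma 5.** *Let $q\in\mathcal M\in\mathscr M$, $w\in\mathbb R^D$ and $\boldsymbol N=\boldsymbol N^{\mathcal M}_q$. Then*
$$\big|d(q+w,\mathcal M)-\|\boldsymbol Nw\|\big|\le2\|w\|^2,\qquad\big|d^2(q+w,\mathcal M)-\|\boldsymbol Nw\|^2\big|\le4\|w\|^3.\tag{10}$$

*Proof.* If $z\in\mathcal M$ is nearest to $q+w$, then $\|z-q\|\le2\|w\|$. So (8) gives $\|\boldsymbol Nw\|\le d(q+w,\mathcal M)+2\|w\|^2$.

For the reverse inequality, take a geodesic $\gamma$ with $\gamma(0)=q$ and $\gamma'(0)=w-\boldsymbol Nw$. It exists for all times because $\mathcal M$ is compact and has no boundary. Its acceleration is normal, so (8) gives $\|\gamma''\|\le\|w\|^2$. Hence $\|q+w-\gamma(1)\|\le\|\boldsymbol Nw\|+\|w\|^2/2$.

The bound for the squares follows because $d(q+w,\mathcal M)$ and $\|\boldsymbol Nw\|$ are both at most $\|w\|$. ∎

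**Lemma 6.** *Let $P(u)$ be the largest number of manifolds in $\mathscr M$ with pairwise Hausdorff distances greater than $u$. Then $\log P(u)\lesssim Du^{-d/2}$ for all $u>0$.*

Apart from the dependence on $D$, this is [4, Theorem 9].

*Proof.* Let $\mathcal M,\mathcal M'\in\mathscr M$, let $S\subset\mathcal M$ be an $r$-net, and suppose $\delta:=\max_{x\in\mathcal M}d(x,\mathcal M')\le1/8$. We claim that
$$\delta\le2\max_{z\in S}d(z,\mathcal M')+10r^2.\tag{11}$$
Assume $\delta>0$, let $x$ attain the maximum, and let $q\in\mathcal M'$ be nearest to $x$. The unit vector $v=(x-q)/\delta$ is normal to $\mathcal M'$ at $q$. It is also normal to $\mathcal M$ at $x$, being the gradient of $d(\cdot,\mathcal M')$ at a maximum over $\mathcal M$. For $z\in S$ within $r$ of $x$, (10) and (8) give
$$d(z,\mathcal M')\ge v^\top(z-q)-2(r+\delta)^2\ge\delta-\tfrac12r^2-4r^2-4\delta^2\ge\tfrac12\delta-5r^2.$$
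This proves (11).

Now let $u\le u_0=1/1600$ and $r=\sqrt u/10$, so that $4u\le r$. Fix $\mathcal M_0\in\mathscr M$ with an $r$-net $z_1,\dots,z_m$, where $m\lesssim u^{-d/2}$. Partition each ball $\mathcal B(z_i,2u)$ into at most $33^D$ cells of diameter at most $u/4$.

For each $\mathcal M$ within $2u$ of $\mathcal M_0$, record the cells containing the points of $\mathcal M$ nearest to $z_1,\dots,z_m$. These points form a $2r$-net of $\mathcal M$. By (11), applied in both directions, two manifolds with the same record are within $u/2+40r^2<u$ of each other. Letting $\mathcal M_0$ range over a maximal $2u$-separated family gives
$$\log P(u)\le\log P(2u)+CDu^{-d/2}.$$

To start the recursion, partition $\mathcal B(0,R)$ into at most $C^D$ cells of diameter at most $u_0/2$. For each manifold, record the cells containing the $O(1)$ points of a $u_0/2$-net. Equal records imply distance at most $u_0$, so $\log P(u_0)\lesssim D$. Sum the geometric series, and note that $P(u)=1$ for $u\ge2R$. ∎

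## B Proofs related to Theorem 1

### B.1 Proof of Lemma 1

We use Dudley's inequality in the form of [15, Theorem 8.1.6]. Suppose that a process on a finite metric space satisfies $\|Z_i-Z_j\|_{\psi_2}\le K\operatorname{dist}(i,j)$, and let $N(u)$ be the covering numbers of the space. Then, with probability at least $1-2e^{-x}$,
$$\max_{i,j}|Z_i-Z_j|\lesssim K\Big(\int_0^\infty\sqrt{\log N(u)}\,du+\sqrt x\,\operatorname{diam}\Big).$$

Let $\gamma=\varphi(n)$, and take a maximal $\gamma$-separated subset of $\mathscr M$ containing $\mathcal M^*$. Restricting $Z$ to this set lowers $\sup|Z|$ by at most $L\gamma$. In the metric $d_H\wedge\eta$, the set has diameter at most $\eta$ and $N(u)\le P(u\vee\gamma)$. By Lemma 6, its entropy integral is
$$\lesssim\sqrt D\int_0^{2R}(u\vee\gamma)^{-d/4}\,du\lesssim\sqrt{Dn}\,\varphi(n).$$
Dudley's inequality with $K=b/\sqrt n$ gives the tail bound. Integrating it and using $n^{-1/2}\le\varphi(n)$ gives the bound in expectation. ∎

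### B.2 Proof of Lemma 2

(i) By (1), the martingale difference $\zeta_t-\mathbb E_t\zeta_t$ has conditional sub-Gaussian norm $\lesssim a_t$. Therefore $\mathbb E_te^{\lambda(\zeta_t-\mathbb E_t\zeta_t)}\le e^{C\lambda^2a_t^2}$ for all real $\lambda$. Successive conditioning multiplies these bounds.

(ii) Let $S=\sum_t\big(g_t(X_t)-\int g_t\,d\pi\big)$. By (A2) and the Markov property, $\mathbb E(S\mid\mathcal F_i)$ differs from the sum of the first $i$ terms by at most $C\sum_{j\ge1}(1-\rho)^j\lesssim1/\rho$. Observe this martingale at the multiples of $\lceil1/\rho\rceil$ in $[0,T]$ and at time $T$. It runs from $\mathbb ES$ to $S$ in at most $2\rho T$ steps, each of size $\lesssim1/\rho$. The Azuma–Hoeffding inequality gives the claim. ∎

### B.3 A weaker reading of (A2)

This subsection is not used elsewhere. Suppose that (A2) holds only for the actual initial law, and that the transition kernel $Q$ satisfies
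$$\int\|Q^t(x,\cdot)-\pi\|_{TV}\,\pi(dx)\le A^2(1-\rho)^t.$$
Assume also $\rho\le1-1/T$. Some such restriction is needed, because the rates of [13] vanish as $\rho\to1$. Those rates then follow from Lemma 1 and the usual subsampling argument [8, 13].

Let $K=\lceil2\log T/\log\frac1{1-\rho}\rceil$, so that $T/K$ is of order $n_0$. As in Section 4.1, we may assume $T/K\ge1$. The first sum in (3) satisfies Lemma 1 with $n=T$ and needs no mixing.

For $1\le j\le K$, replacing one transition at a time shows that $(X_{j+K},X_{j+2K},\dots)$ is within total variation $TA^2(1-\rho)^K\le A^2/T$ of an independent sample from $\pi$. The terms of the second sum in (3) are $O(b)$. Drop the first $K$ of them, centre the others under $\pi$, and bound the supremum separately on each of the $K$ subsequences, replaced by its independent version. The total error in expectation is $O(bK/T)$.

By Hoeffding's inequality, each subsequence sum, normalised by $K/T$, satisfies Lemma 1 with $n=T/K$ and $L\lesssim b$. Averaging over $j$ bounds the expected excess risk by $Cb\sqrt D\,\varphi(T/K)$. ∎

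## C Proofs related to Theorem 2

### C.1 Proof of Lemma 3

We omit the index $t$, except in $\mathbb E_t$. Since $d(Y,\mathcal M^*)\le\|\varepsilon\|\le\tau$, we have $\xi(\mathcal M^*)=0$.

**Proof of (5).** The pair $(x,y)=(d(X,\mathcal M),d(Y,\mathcal M))$ lies in the convex set $\{x,y\ge0,\ |x-y|\le\tau\}$. On this set $y^2-x^2/4\ge(y^2-\tau^2)/2$. So the function $F=\min\{y^2-x^2/4,\tau^2\}$ satisfies $|F|\le\tau^2$ and is constant for $y\ge2\tau$. For $y\le2\tau$ we have $x\le3\tau$, and the gradient of $y^2-x^2/4$ is $O(\tau)$. Thus $F$ is $C\tau$-Lipschitz, and (2) gives (5).

**Proof of (6).** Let $\delta=d(X,\mathcal M)$, and suppose first that $\delta>3s$. Since $d^2(Y,\mathcal M)\ge\delta^2/2-\|\varepsilon\|^2$, both entries of the minimum are at least $2s^2-\|\varepsilon\|^2$. Hence $\xi\ge2s^2-2\|\varepsilon\|^2$, and $\mathbb E_t\xi\ge0$ by (1).

Now suppose that $\delta\le3s$. Then $\|Y-q\|\le\tau$, so the clipping is inactive. Let $\boldsymbol\Pi,\boldsymbol N$ be the projectors of $\mathcal M$ at $q$, and let $\boldsymbol\Pi^*,\boldsymbol N^*$ be those of $\mathcal M^*$ at $X$. The vector $X-q$ is normal to $\mathcal M$ at $q$. Applying (10) to both manifolds gives
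$$\xi\ge\|X-q+\boldsymbol N\varepsilon\|^2-\tfrac14\delta^2-\|\boldsymbol N^*\varepsilon\|^2-8\tau^3.$$
The vectors $\boldsymbol\Pi^*\varepsilon$ and $\boldsymbol N^*\varepsilon$ are conditionally independent and centred. So the first term has conditional mean at least $\delta^2+\mathbb E_t\|\boldsymbol N\boldsymbol N^*\varepsilon\|^2$. Therefore
$$-\mathbb E_t\xi\le\mathbb E_t\|\boldsymbol\Pi\boldsymbol N^*\varepsilon\|^2+Cs^3\le\sigma^2\|\boldsymbol\Pi\boldsymbol N^*\|_F^2+Cs^3.$$
Finally,
$$\|\boldsymbol\Pi\boldsymbol N^*\|_F^2=d-\operatorname{tr}(\boldsymbol\Pi\boldsymbol\Pi^*)=\|\boldsymbol N\boldsymbol\Pi^*\|_F^2\le d\,\theta^2.\qquad∎$$

### C.2 Proof of Lemma 4

We first show that, with probability at least $1-1/T$, every $z\in\mathcal M^*$ satisfies
$$\#\{j:\|X_j-z\|\le r/2\}\gtrsim Tr^d,\qquad\#\{j:\|X_j-z\|\le2r\}\lesssim Tr^d.\tag{12}$$
For large $C_0$ we have $T\ge Tr^d\ge k$. Fix a ball of radius $h<h_0$ centred on $\mathcal M^*$, and let $m=\lfloor T/k\rfloor$. For $i\le m$, let $U_i\in[0,1]$ be the fraction of the $i$-th block of $k$ steps that the chain spends in this ball. On $[0,1]$ we have $e^{-u}\le1-u/2$ and $e^u\le1+2u$. So (A3) and successive conditioning give
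$$\mathbb Ee^{-\sum U_i}\le e^{-mp_0h^d/2},\qquad\mathbb Ee^{\sum U_i}\le e^{2mp_1h^d}.$$
By Markov's inequality, $mp_0h^d/4\le\sum U_i\le3mp_1h^d$ except with probability $2e^{-mp_0h^d/4}$.

Apply this with $h=r/4$ and $h=3r$ at each point of an $r/4$-net of $\mathcal M^*$. For large $C_0$, the net has at most $T$ points by (9), and the total failure probability is at most $1/T$. The last incomplete block adds fewer than $k\le Tr^d$ visits. This proves (12).

The rest of the argument is deterministic. Fix $\mathcal M$ and $t$, and write
$$\delta_j=d(X_j,\mathcal M),\qquad\boldsymbol N=\boldsymbol N^{\mathcal M}_{q_t},\qquad\boldsymbol\Pi^*=\boldsymbol\Pi^{\mathcal M^*}_{X_t}.$$
Choose a unit vector $v$ tangent to $\mathcal M^*$ at $X_t$ with $\|\boldsymbol Nv\|=\theta_t$. By (10), some $z\in\mathcal M^*$ lies within $2r^2$ of $X_t+rv$.

Take any $X_j$ within $r/2$ of $z$, and put $w=X_j-X_t$. Then $\|w-rv\|\le r/2+2r^2$, and so $\|w\|\le2r$. By (8), $\|w-\boldsymbol\Pi^*w\|\le2r^2$. Writing $w=rv+\boldsymbol\Pi^*(w-rv)+(w-\boldsymbol\Pi^*w)$, we obtain
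$$\|\boldsymbol Nw\|\ge r\theta_t-\theta_t(r/2+2r^2)-2r^2\ge r\theta_t/2-4r^2.$$
On the other hand, (10) for $\mathcal M$ at $q_t$, together with $\delta_t\le2R$, gives
$$\|\boldsymbol Nw\|\le\delta_t+\|\boldsymbol N(X_j-q_t)\|\le\delta_t+\delta_j+2(2r+\delta_t)^2\lesssim\delta_t+\delta_j+r^2.$$
Combine the two bounds, square, and average over the admissible $j$. By the lower bound in (12),
$$r^2\theta_t^2\lesssim\delta_t^2+r^4+\frac1{Tr^d}\sum_{j:\,\|X_j-X_t\|\le2r}\delta_j^2.$$
Now sum over $t$. By the upper bound in (12), each $j$ appears $\lesssim Tr^d$ times. Hence $r^2\sum_t\theta_t^2\lesssim T\Delta(\mathcal M)+Tr^4$, as required. ∎
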